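\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lm}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\theta}
\newcommand{\pa}{\partial}
\newcommand{\ep}{\epsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\essinf}{ess\,inf}

\title{A sharp consistency threshold for the information matrix test
of normality under infinite kurtosis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

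\begin{abstract}
We ask whether the information matrix (IM) test for normality of time series
innovations detects innovations with infinite kurtosis. When the tail index
lies in $(2,4)$, the IM statistic built from the variance parameters converges
in distribution to a finite limit. We determine the lower endpoint of this
limit. It depends on the selected elements only through the weak maximum
likelihood threshold $m$ of a graph that they form. With White's covariance
estimator the endpoint is $m$, and the test is inconsistent at all usual levels.
With the Chesher--Lancaster estimator and at least one diagonal element, it is
$27/4$ if $m=1$ and $27/4+m$ otherwise. For critical values below this constant,
the test is consistent against every law whose kurtosis differs from three.
For critical values above it, the test is inconsistent against every law with
tail index in $(2,4)$. The results are applied to threshold moving average,
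GARCH and double autoregressive models.
\end{abstract}

\section{Introduction}

Normality of the innovations is a common working assumption in time series
analysis, and heavy tails are the usual reason to doubt it. The information
matrix (IM) test of \citet{white} is one way to check the assumption. In
regression models it is known to compare third and fourth moments with their
Gaussian values \citep{hall}. \citet{ls} developed it as a normality test for
stationary location-scale time series. They derived its null limit and, by
simulation, chose the elements of the information matrix to be used in three
models.

Studies of the IM test have largely dealt with its finite-sample size
\citep{orme,cs}, its local power \citep{hall,cdh}, and its consistency under
regularity conditions \citep[see, recently,][]{gh}. All the alternatives
simulated by \citet{ls} have a finite eighth moment. This leaves out a case of
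practical concern: innovations with finite variance and infinite fourth moment.
The Gaussian quasi-maximum likelihood estimator (QMLE) is then still consistent
\citep{fz,hy,ms}, but the IM indicators have infinite mean. One might expect
rejection to be certain. However, the observations that inflate the indicators
also inflate their estimated covariance matrix.

For a single studentized sum this effect is known. Such a sum stays bounded in
probability when the summands have tail index below one
\citep{darling,lmrs,mmw}. In the work closest to ours, \citet{fmp} deduce that
the Diebold--Mariano test is inconsistent against alternatives with infinite
mean. The IM test has more structure. Its indicators are essentially products of
scores, and the Chesher--Lancaster covariance estimator \citep{chesher,lancaster}
projects those same scores out. We shall see that the resulting statistic is
bounded in probability as well, but is kept above a universal constant. This
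constant is comparable in size to the usual critical values. Consistency
therefore depends on the significance level and on the selected elements.

In this paper we derive the limit of the statistic for three covariance
estimators and find its lower endpoint. For the Chesher--Lancaster estimator we
prove that the endpoint is an asymptotic lower bound under every innovation law
with infinite fourth moment. The endpoint is expressed through the weak maximum
likelihood threshold of a graph, a notion from Gaussian graphical models
\citep{gs,bernstein}. We are not aware of an earlier result of this kind for the
IM test. It implies, for instance, that the test recommended by \citet{ls} for
the GARCH(1,1) model, in Chesher--Lancaster form, is consistent against
Student's $t_3$ law at the 5\% level but not at the 2.5\% level. The test using
all six elements is not consistent even at the 10\% level.

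Section \ref{sec:main} states the conditions and the main results. Section
\ref{sec:app} treats the threshold moving average, GARCH and double
autoregressive models. Section \ref{sec:num} gives numerical values, and Section
\ref{sec:con} concludes. All proofs are in the Appendix.

\section{Main results}\label{sec:main}

Let $\{X_t\}$ be a strictly stationary and ergodic solution of
\[
X_t=\mu_t(\T_0)+\sigma_t(\T_0)e_t .
\]
Here $\mu_t$ and $\sigma_t$ are measurable with respect to
$\cF_{t-1}=\sigma(X_s,s<t)$. The $e_t$ are i.i.d.\ with mean zero and variance
one, and $e_t$ is independent of $\cF_{t-1}$. The Gaussian QMLE $\hat\T_n$
maximizes $\sum_{t=1}^n\tilde l_t(\T)$ over a compact set $\Theta$, where
\[
\tilde l_t(\T)=-\frac12\Big(\log\tilde\sigma_t^2(\T)
+\frac{(X_t-\tilde\mu_t(\T))^2}{\tilde\sigma_t^2(\T)}\Big)
\]
and tildes denote the versions computed from initial values. We suppose that
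$\T=(\vartheta',\psi')'$, where $\sigma_t,\tilde\sigma_t$ depend only on
$\vartheta\in\R^r$ and $\mu_t,\tilde\mu_t$ depend only on $\psi$. The block
$\psi$ may be absent. Put
\[
b_t=\frac{\pa_\vartheta\sigma_t^2(\T_0)}{2\sigma_t^2(\T_0)},\qquad
a_t=\frac{\pa_\psi\mu_t(\T_0)}{\sigma_t(\T_0)},\qquad
s_t=\begin{pmatrix}b_t(e_t^2-1)\\ a_te_t\end{pmatrix},
\]
so that $s_t$ is the stationary score. Define $\tilde b_t(\T)$ like $b_t$, with
$\tilde\sigma_t^2(\T)$ in place of $\sigma_t^2(\T_0)$.

A \emph{selection} is a set $G$ of $q\ge1$ pairs $(i,j)$ with
$1\le i\le j\le r$. Thus we select elements belonging to the variance
parameters. This covers all selections in GARCH models and all three selections
recommended by \citet{ls}. For a symmetric matrix $M$ and $u\in\R^r$, write
\[
\pi(M)=(M_{ij})_{(i,j)\in G},\qquad z(u)=\pi(uu').
\]
The IM indicator is
$\tilde d_t(\T)=\pi(\pa^2_{\vartheta\vartheta'}\tilde l_t(\T))
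+z(\pa_\vartheta\tilde l_t(\T))$. Let $\hat d_t=\tilde d_t(\hat\T_n)$,
$\hat s_t=\pa_\T\tilde l_t(\hat\T_n)$ and $T_n=n^{-1/2}\sum_t\hat d_t$.
We consider three estimators of the null covariance of $T_n$:
\begin{align*}
\hat V_n^0&=\frac1n\sum_t(\hat d_t-\hat\cK\hat\cJ^{-1}\hat s_t)
(\hat d_t-\hat\cK\hat\cJ^{-1}\hat s_t)',\\
\hat V_n^\pm&=\frac1n\sum_t\hat d_t\hat d_t'\pm\frac1n\sum_t\hat d_t\hat s_t'
\Big(\sum_t\hat s_t\hat s_t'\Big)^{-1}\sum_t\hat s_t\hat d_t',
\end{align*}
where $\hat\cJ=n^{-1}\sum_t\pa^2_{\T\T'}\tilde l_t(\hat\T_n)$ and
$\hat\cK=n^{-1}\sum_t\pa_{\T'}\tilde d_t(\hat\T_n)$. The first is White's
estimator, and $\hat V_n^-$ is the Chesher--Lancaster estimator. The estimator
$\hat V_n^+$ is the one printed in Remark 2 of \citet{ls}. Their Lemmas 1 and 2
lead to the minus sign, but we treat both signs. The test statistics are
\[
W_n^\bullet=T_n'(\hat V_n^\bullet)^{-1}T_n,\qquad\bullet\in\{+,0,-\},
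\]
with Moore--Penrose inverses where needed. The test at level $\alpha$ rejects
normality when $W_n^\bullet$ exceeds the $(1-\alpha)$-quantile $C_\alpha$ of
$\chi^2_q$.

In the following conditions, $N\subset\Theta$ is an open ball around $\T_0$,
$\Lambda$ is a finite random variable, and
$\zeta_t=\zeta(X_t,X_{t-1},\dots)$ is integrable.
\begin{enumerate}
\item[\bf A1.] $\hat\T_n\to\T_0$ in probability, and $\tilde l_t$ is three times
continuously differentiable on $N$.
\item[\bf A2.] $\E|a_t|^2+\E|b_t|^2<\infty$, the matrices $\E a_ta_t'$ and
$\E b_tb_t'$ are nonsingular, and
$\sum_{t\ge1}|\pa_\T\tilde l_t(\T_0)-s_t|<\infty$ a.s.
\item[\bf A3.] The second and third derivatives of $\tilde l_t$ are bounded on
$N$ by $\Lambda\zeta_t$. In probability,
$n^{-1}\sum_t\pa^2_{\T\T'}\tilde l_t(\T_0)\to
\cJ:=-\mathrm{diag}(2\E b_tb_t',\E a_ta_t')$.
\item[\bf A4.] $b_t$ and $\tilde b_t(\T)$ have nonnegative components, and
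$|\tilde b_t(\T)|^2\le\Lambda\zeta_t$, for $\T\in N$.
\item[\bf A5.] With $\hat g_t=\pa_\psi\tilde l_t(\hat\T_n)$,
$\max_{t\le n}\hat g_t'(\sum_k\hat g_k\hat g_k')^{-1}\hat g_t\to0$ in
probability. This is void if $\psi$ is absent.
\item[\bf A6.] The closure $K$ of
$\{\rho b:\rho>0,\ b\in\mathrm{supp}(b_t)\}$ has nonempty interior in $\R^r$.
\end{enumerate}
Section \ref{sec:app} shows that these conditions hold in the three models of
\citet{ls} with no innovation moments beyond the second.

We begin with the case in which the test behaves as expected.

\begin{prop}\label{prop:fin}
Suppose that {\bf A1}--{\bf A4} and {\bf A6} hold and that
$\E e_t^4\in[1,\infty]\setminus\{3\}$. Then $P(|T_n|>\ep\sqrt n)\to1$ for some
$\ep>0$. If moreover $\E e_t^4<\infty$, all three statistics tend to infinity
in probability.
\end{prop}

Now consider the alternatives
\begin{enumerate}
\item[\bf H.] $P(|e_t|>x)$ is regularly varying with index $-\kappa$, where
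$2<\kappa<4$.
\end{enumerate}
Let $\rho_1>\rho_2>\cdots$ be the points of a Poisson process on $(0,\infty)$
with intensity $\nu(\rho,\infty)=\rho^{-\kappa/2}$. Let $B_1,B_2,\dots$ be
i.i.d.\ copies of $b_t$, independent of the $\rho_i$. Put $U_i=\rho_iB_i$ and
\[
M=\sum_iU_iU_i',\qquad H=\sum_iz(U_i)U_i',\qquad Q=\sum_iz(U_i)z(U_i)',
\]
and define
\begin{equation}\label{eq:W}
W^0=\pi(M)'Q^{-1}\pi(M),\qquad W^\pm=\pi(M)'(Q\pm HM^{-1}H')^{-1}\pi(M).
\end{equation}

\begin{theorem}\label{thm:lim}
Suppose that {\bf A1}--{\bf A6} and {\bf H} hold. Then the series above converge
and the inverses in \eqref{eq:W} exist almost surely, and
\[
(W_n^+,W_n^0,W_n^-)\stackrel{d}{\longrightarrow}(W^+,W^0,W^-).
\]
\end{theorem}

A test is therefore inconsistent whenever its critical value exceeds the lower
endpoint of the corresponding limit. To describe the endpoints, let $\cC$ be the
set of nonzero positive semidefinite $r\times r$ matrices $C$ with $C_{ij}=0$
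for all $i\le j$ such that $(i,j)\notin G$. Call a subspace of $\R^r$
\emph{admissible} if no $C\in\cC$ vanishes on it. Let $m$ be the smallest
dimension of a nonzero admissible subspace, and put
\[
\tau=\begin{cases}27/4,&m=1,\\ 27/4+m,&m\ge2.\end{cases}
\]

\begin{remark}\label{rm:graph}
If $G$ has no diagonal element, then $\cC$ is empty and $m=1$. Otherwise let
$G^\circ$ be the graph whose vertices are the $i$ with $(i,i)\in G$ and whose
edges are the selected pairs of distinct vertices. Then $m$ is the weak maximum
likelihood threshold of $G^\circ$. This is the least sample size at which the
maximum likelihood estimator of the Gaussian graphical model exists with
positive probability; see \citet{gs} and \citet[Lemma 3.9]{bernstein}.

We only need the known fact that $m$ lies between the clique number and the
chromatic number of $G^\circ$. Indeed, a subspace of dimension less than the
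size of a clique is orthogonal to some $\lambda\ne0$ supported on the clique,
and $\lambda\lambda'\in\cC$. On the other hand, the indicator vectors $\one_A$
of the color classes span an admissible subspace, since
$\sum_A\one_A'C\one_A=\tr C$ for $C\in\cC$. Thus $m=1$ for diagonal selections
and $m=r$ for the full selection. The chromatic bound also gives
$q\ge m(m+1)/2$.
\end{remark}

\begin{theorem}\label{thm:end}
Under the assumptions of Theorem \ref{thm:lim},
\[
\essinf W^+=m/2,\qquad\essinf W^0=m,\qquad\essinf W^-\le\tau .
\]
The last relation is an equality if $G$ contains a diagonal element.
\end{theorem}

These values depend neither on the model nor on the tail index. The lower bound
for the Chesher--Lancaster statistic does not even require regular variation.

\begin{theorem}\label{thm:low}
Suppose that {\bf A1}--{\bf A4} hold, $G$ contains a diagonal element, and
$\E e_t^4=\infty$. Then $P(W_n^->c)\to1$ for every $c<\tau$.
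\end{theorem}

\begin{cor}\label{cor}
Consider innovation laws for which {\bf A1}--{\bf A6} hold.
\begin{enumerate}
\item[(a)] If $C_\alpha>q$, the tests based on $W_n^0$ and $W_n^+$ are
inconsistent against every law satisfying {\bf H}, for every selection.
\item[(b)] If $C_\alpha>\tau$, the test based on $W_n^-$ is inconsistent against
every law satisfying {\bf H}. If $C_\alpha<\tau$ and $G$ contains a diagonal
element, it is consistent against every law with $\E e_t^4\ne3$.
\item[(c)] At the 5\% level, $C_\alpha<\tau$ holds exactly when $q\le2$ or
$G=\{(i,i),(i,j),(j,j)\}$ for some $i<j$. At the 1\% level it holds exactly
when $q=1$. At levels below $P(\chi^2_1>27/4)\approx0.0094$, every selection
has $C_\alpha>\tau$.
\end{enumerate}
\end{cor}

\begin{remark}\label{rm:pd}
Let $q=1$ and $\gamma=\kappa/4$. The $z(U_i)$ form a Poisson process whose
intensity has tail proportional to $y^{-\gamma}$. After ranking them and
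dividing by their sum, we obtain a Poisson--Dirichlet$(\gamma,0)$ sequence
$P_1>P_2>\cdots$ \citep{py}. Hence $W^0=1/\sum_iP_i^2$ in every model. If also
$r=1$, then
\[
W^\pm=\Big\{\sum_iP_i^2\pm\Big(\sum_iP_i^{3/2}\Big)^2\Big\}^{-1}.
\]
The constant $27/4$ is the minimum of $1/(P^2-P^3)$ on $(0,1)$. It is approached
when one observation carries two thirds of $\sum_te_t^4$ and no other
observation has an appreciable share.
\end{remark}

\begin{prop}\label{prop:pow}
Under the assumptions of Theorem \ref{thm:lim}, let $q=1$, $\gamma=\kappa/4$
and $1<c\le4$. For $\bullet\in\{0,+\}$,
\[
\limsup_nP(W_n^\bullet>c)\le1-\frac{\sin\pi\gamma}{\pi\gamma}(\sqrt c-1)^\gamma .
\]
\end{prop}

\begin{remark}\label{rm:fix}
The inconsistency is due entirely to the covariance estimator. By Proposition
\ref{prop:fin}, any positive definite $\hat V_n=O_P(1)$ gives a test that is
consistent against every law with $\E e_t^4\ne3$. With
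$\beta_t=\pi(\pa^2_{\vartheta\vartheta'}\sigma_t^2)/(2\sigma_t^2)$, the
stationary indicator at $\T_0$ equals
$z(b_t)(e_t^4-6e_t^2+3)+\beta_t(e_t^2-1)$. The null covariance is therefore
\[
24\,\E z(b_t)z(b_t)'+2\{\E\beta_t\beta_t'-\E\beta_tb_t'(\E b_tb_t')^{-1}\E b_t\beta_t'\}.
\]
Its sample analogue contains no residuals and is $O_P(1)$ in the models of
Section \ref{sec:app}. Estimators of this type have long been recommended for
their better size \citep{orme}.
\end{remark}

\section{Applications}\label{sec:app}

Throughout this section, $e_t$ has a density that is positive on $\R$. The true
parameter is an interior point of $\Theta$, and $\{X_t\}$ is a strictly
stationary, ergodic and nonanticipative solution. Standardized Student laws
with $\kappa\in(2,4)$ degrees of freedom are examples satisfying {\bf H}.

\subsection{Threshold MA(1) model}\label{sec:tma}

For a known threshold $x_0$, let $I_t=I(X_t\le x_0)$ and
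\[
X_t=(\phi+\xi I_{t-1})\sigma e_{t-1}+\sigma e_t .
\]
Here $\vartheta=\sigma^2$ and $\psi=(\phi,\xi)'$. The parameter space is given by
$\max(|\phi|,|\phi+\xi|)\le c_1<1$ and $0<c_2\le\sigma^2\le c_3$. The residuals
are computed from
$\tilde\varepsilon_t=X_t-(\phi+\xi I_{t-1})\tilde\varepsilon_{t-1}$ with
$\tilde\varepsilon_0=0$.

\begin{theorem}\label{thm:tma}
The threshold MA(1) model satisfies {\bf A1}--{\bf A6}.
\end{theorem}

The element recommended by \citet{ls} is $(\sigma^2,\sigma^2)$. Its three limits
under {\bf H} are the ones displayed in Remark \ref{rm:pd}.

\subsection{GARCH model}\label{sec:garch}

Let $X_t=\sigma_te_t$ with
\[
\sigma_t^2=\omega+\sum_{i=1}^{p_1}\alpha_iX_{t-i}^2
+\sum_{j=1}^{p_2}\beta_j\sigma_{t-j}^2,\qquad p_1\ge1,
\]
and take all initial values equal to $X_1^2$. All parameters are variance
parameters. We assume that $\Theta\subset(0,\infty)\times[0,\infty)^{p_1+p_2}$
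and that $\sum_j\beta_j<1$ on $\Theta$. We also assume that, at $\T_0$, the
polynomials $\mathcal A(x)=\sum_i\alpha_ix^i$ and
$\mathcal B(x)=1-\sum_j\beta_jx^j$ have no common root.

\begin{theorem}\label{thm:garch}
The GARCH model satisfies {\bf A1}--{\bf A6}.
\end{theorem}

For the full IM test, the threshold is thus $\tau=27/4+1+p_1+p_2$.

\subsection{First-order DAR model}\label{sec:dar}

The double autoregressive (DAR) model is
\[
X_t=\phi X_{t-1}+e_t\sqrt{\omega+\alpha X_{t-1}^2}.
\]
Here $\vartheta=(\omega,\alpha)'$, $\psi=\phi$ and
$\Theta\subset(0,\infty)^2\times\R$. The element recommended by \citet{ls} is
the off-diagonal element $(\omega,\alpha)$. For this choice, projecting out the
scores does not raise the endpoint at all.

\begin{theorem}\label{thm:dar}
The DAR(1) model satisfies {\bf A1}--{\bf A6}. If $G=\{(\omega,\alpha)\}$ and
{\bf H} holds, then $\essinf W^-=1$.
\end{theorem}

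\section{Numerical illustration}\label{sec:num}

The numbers in this section are evaluations of the formulas above and involve no
simulation. Table \ref{tab} lists the endpoints for several selections, together
with $\alpha^*=P(\chi^2_q>\essinf W^-)$. At levels below $\alpha^*$, the test
based on $W_n^-$ is inconsistent against every law satisfying {\bf H}. At levels
above $\alpha^*$, it is consistent against every law with $\E e_t^4\neq3$,
provided that a diagonal element is selected.

\begin{table}[ht]
\centering
\caption{Lower endpoints and critical levels. A dagger marks the selections
recommended by \citet{ls}.}\label{tab}
\medskip
\begin{tabular}{llccccc}
\hline
Model&Selection&$q$&$W^+$&$W^0$&$W^-$&$\alpha^*$\\
\hline
Threshold MA(1)&$(\sigma^2,\sigma^2)^\dagger$&1&0.5&1&6.75&0.0094\\
GARCH(1,1)&$(\omega,\omega),(\alpha,\alpha)^\dagger$&2&0.5&1&6.75&0.034\\
GARCH(1,1)&all diagonal elements&3&0.5&1&6.75&0.080\\
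GARCH(1,1)&all elements&6&1.5&3&9.75&0.136\\
DAR(1)&$(\omega,\alpha)^\dagger$&1&0.5&1&1&0.317\\
DAR(1)&$(\omega,\omega),(\omega,\alpha),(\alpha,\alpha)$&3&1&2&8.75&0.033\\
\hline
\end{tabular}
\end{table}

For $W_n^0$ and $W_n^+$ the loss of power is large. Consider the recommended
threshold MA(1) and DAR(1) tests at the 5\% level. By Proposition
\ref{prop:pow}, their limiting power is at most $0.87$ against $t_{3.5}$, at
most $0.71$ against $t_3$, and at most $0.55$ against $t_{2.5}$. By Proposition
\ref{prop:fin}, it equals one against $t_5$.

\section{Concluding remarks}\label{sec:con}

With a sample covariance estimator, the IM statistic does not diverge when the
innovations have tail index in $(2,4)$. Whether the test still rejects is decided
by a constant that depends only on the covariance estimator and the selected
elements. For the Chesher--Lancaster form this constant gives a criterion for
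choosing the elements. The estimator of Remark \ref{rm:fix} avoids the problem
altogether.

Two points are left open. When $C_\alpha>\tau$, we show that the limiting type II
error $P(W^-\le C_\alpha)$ is at least $P(W^-<C_\alpha)>0$, but we do not
evaluate it, and it may be small. We have also not derived the limit for
selections that involve mean parameters.

\section{Appendix}

\subsection{Proofs for Section \ref{sec:main}}

We work on the event $\hat\T_n\in N$, whose probability tends to one. On this
event $\sum_t\hat s_t=0$. Write
$\hat u_t=\pa_\vartheta\tilde l_t(\hat\T_n)$ and
$\hat h_t=\pa^2_{\vartheta\vartheta'}\tilde l_t(\hat\T_n)$. Then
\[
\hat d_t=\pi(\hat h_t)+z(\hat u_t),\qquad
\hat u_t=\tilde b_t(\hat\T_n)(\hat e_t^2-1),
\]
where $\hat e_t$ is the standardized residual. Let $\bD$ and $\bS$ be the
matrices with rows $\hat d_t'$ and $\hat s_t'$, and let $\Pi$ be the orthogonal
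projection onto the columns of $\bS$. Then $T_n=n^{-1/2}\bD'\one$,
$n\hat V_n^\pm=\bD'(I\pm\Pi)\bD$ and $\Pi\one=0$. Matrix norms are Frobenius
norms, and $\lesssim$ denotes an inequality up to a constant factor.

\begin{lm}\label{lm:basic}
Under {\bf A1}--{\bf A3}, we have $\sum_t\|\hat h_t\|=O_P(n)$,
$\hat\cJ=\cJ+o_P(1)$ and $\|\hat\cK\|=O_P(1)+o_P(1)\|\bS\|$. If $k_n\to\infty$
and $\sum_ts_t=O_P(k_n)$, then $\sum_t|\hat s_t-s_t|^2=o_P(k_n^2)$.
\end{lm}

\begin{proof}
By the ergodic theorem, $\sum_t\zeta_t=O(n)$ and $\max_{t\le n}\zeta_t=o(n)$
a.s. Hence $\sum_t\zeta_t^2=o(n^2)$. The first two claims now follow from
{\bf A1} and {\bf A3}. The third follows from
$\|\pa_{\T'}\tilde d_t(\hat\T_n)\|\lesssim\Lambda\zeta_t(1+|\hat s_t|)$ and the
Cauchy--Schwarz inequality. Expanding the likelihood equation gives
\[
0=\sum_ts_t+O_P(1)+n(\cJ+o_P(1))(\hat\T_n-\T_0),
\]
so that $\hat\T_n-\T_0=O_P(k_n/n)$. The last claim follows from
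\begin{equation}\label{eq:score}
|\hat s_t-s_t|\lesssim\Lambda\zeta_t|\hat\T_n-\T_0|+|\pa_\T\tilde l_t(\T_0)-s_t|
\end{equation}
and {\bf A2}.
\end{proof}

For $L>0$ put $\chi_t=I(\zeta_t+|s_t|\le L)$. By \eqref{eq:score},
$\sum_t|\hat s_t-s_t|^2\chi_t=o_P(n)$. Hence, in probability,
\begin{equation}\label{eq:trunc}
\frac1n\sum_t\hat u_t\hat u_t'\chi_t\longrightarrow
\Sigma_L:=\E[b_tb_t'(e_t^2-1)^2\chi_t].
\end{equation}

\begin{proof}[\bf Proof of Proposition \ref{prop:fin}]
By {\bf A4} and {\bf A6}, all components of $\E z(b_t)$ are positive. Suppose
first that $\E e_t^4=\infty$. The entries of $\hat u_t\hat u_t'$ are nonnegative,
and those of $\Sigma_L$ tend to infinity with $L$. By \eqref{eq:trunc} and Lemma
\ref{lm:basic}, every component of $T_n/\sqrt n$ tends to infinity in
probability.

Now let $\E e_t^4<\infty$. Then $s_t$ is a square integrable martingale
difference, and Lemma \ref{lm:basic} applies with $k_n=\sqrt n$. It gives
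\[
T_n/\sqrt n=(\E e_t^4-1)\E z(b_t)-2\E z(b_t)+o_P(1)=(\E e_t^4-3)\E z(b_t)+o_P(1).
\]
It also gives $\|\bS\|^2=O_P(n)$ and $\max_t|\hat s_t|^2=o_P(n)$. Therefore
$\|\bD\|=o_P(n)$ and $\|\hat\cK\|\|\bS\|=o_P(n)$, so that
$\|\hat V_n^\bullet\|=o_P(n)$. Since $\bS'\one=0$, the vector $T_n$ lies in the
range of each $\hat V_n^\bullet$. Thus
$W_n^\bullet\ge|T_n|^2/\|\hat V_n^\bullet\|\to\infty$ in probability.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:lim}]
Choose $k_n$ with $nP(e_t^2>k_n)\to1$. This sequence is regularly varying with
index $2/\kappa>1/2$, so $n=o(k_n^2)$. Put $v_t=e_t^2b_t/k_n$ and
$\Phi(u)=(uu',z(u)u',z(u)z(u)')$.

\emph{Step 1: the Poisson limit.} We use the conditioning argument that is
standard for predictable marks \citep[cf.][]{dr}. Fix $\ep>0$, and let $f$ be a
linear combination of the entries of $\Phi$ with nonnegative coefficients. By
{\bf A4}, $f\ge0$ on $K$. For $b\in K$, regular variation gives
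\[
g_n(b):=n\E\big[(1-e^{-f(e_0^2b/k_n)})I(e_0^2>\ep k_n)\big]\longrightarrow
g(b):=\int_\ep^\infty(1-e^{-f(\rho b)})\,\nu(d\rho),
\]
and the $g_n$ are uniformly bounded. By stationarity, dominated convergence and
the ergodic theorem, $R_n:=\prod_t(1-g_n(b_t)/n)$ tends to $\exp(-\E g(b_0))$ in
probability. For large $n$ it is bounded away from zero. Successive conditioning
shows that
\[
\E\Big[R_n^{-1}\exp\Big\{-\sum_tf(v_t)I(e_t^2>\ep k_n)\Big\}\Big]=1 .
\]
Hence the Laplace transforms converge, and
$\sum_t\Phi(v_t)I(e_t^2>\ep k_n)$ converges in distribution to
$\sum_{\rho_i>\ep}\Phi(U_i)$. By Karamata's theorem,
\begin{equation}\label{eq:small}
\lim_n\E\sum_t|v_t|^2I(e_t^2\le\ep k_n)=\E\sum_{\rho_i\le\ep}|U_i|^2
=\frac{\kappa}{4-\kappa}\,\ep^{2-\kappa/2}\,\E|b_0|^2 .
\end{equation}
The sums of third and fourth powers are bounded by powers of the sum of squares.
Letting $\ep\to0$, we find that the series $M,H,Q$ converge and that
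$\sum_t\Phi(v_t)\to(M,H,Q)$ in distribution.

\emph{Step 2: the effect of estimation.} Write $e_t^2-1$ as the sum of the
centered versions of $e_t^2I(e_t^2\le k_n)$ and $e_t^2I(e_t^2>k_n)$. By
Karamata's theorem, the first part contributes $O(k_n)$ in $L^2$ to
$\sum_tb_t(e_t^2-1)$, and the second contributes $O(k_n)$ in $L^1$. Also
$\sum_ta_te_t=O_P(\sqrt n)$. Thus Lemma \ref{lm:basic} applies. Since
$\sum_t|b_t|^2$ and $\sum_t\|\hat h_t\|$ are $O_P(n)=o_P(k_n^2)$, we obtain
\begin{equation}\label{eq:approx}
\sum_t|\hat u_t/k_n-v_t|^2=o_P(1),\qquad\sum_t|\hat d_t/k_n^2-z(v_t)|=o_P(1).
\end{equation}
Moreover $\|\bS\|=O_P(k_n)$, and so
$\|\bS\hat\cJ^{-1}\hat\cK'\|=o_P(k_n^2)$. The correction term in $\hat V_n^0$ is
therefore negligible.

\emph{Step 3: the mean scores.} Let $\bS_\vartheta$ be the matrix with rows
$\hat u_t'$. Let $\Pi_\psi$ project onto the remaining columns of $\bS$, and let
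$\ell_n$ be its largest diagonal entry. By {\bf A5}, $\ell_n=o_P(1)$. For
$x\in\R^n$ and any index set $J$,
\[
|\Pi_\psi x|\le(|J|\ell_n)^{1/2}|x|+\Big(\sum_{t\notin J}x_t^2\Big)^{1/2}.
\]
Take $J=\{t:e_t^2>\ep k_n\}$, whose size is $O_P(1)$. Then \eqref{eq:small} and
\eqref{eq:approx} give $\|\Pi_\psi\bD\|=o_P(k_n^2)$ and
$\|\Pi_\psi\bS_\vartheta\|=o_P(k_n)$. Now $\Pi$ is the sum of $\Pi_\psi$ and the
projection onto the columns of $(I-\Pi_\psi)\bS_\vartheta$. Provided $M$ is
nonsingular, it follows that
\[
\big(\bD'\one/k_n^2,\ \bD'\bD/k_n^4,\ \bD'\Pi\bD/k_n^4\big)
\stackrel{d}{\longrightarrow}\big(\pi(M),\ Q,\ HM^{-1}H'\big).
\]

\emph{Step 4: nonsingularity.} It remains to show that the vectors
$(z(U_i),U_i)$ span $\R^{q+r}$ a.s. For then $M$, $Q$ and the Schur complement
$Q-HM^{-1}H'$ are positive definite, and the continuous mapping theorem applies.
Let $(c,\lambda)\neq0$. By {\bf A6}, $(c'z(b_0),\lambda'b_0)\ne0$ with positive
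probability. For such $b_0$, the expression $\rho^2c'z(b_0)+\rho\lambda'b_0$
vanishes for at most one $\rho>0$. So, for every $j$ and every proper subspace,
a.s.\ infinitely many of the vectors with $\rho_i\le1/j$ lie outside it. These
vectors are independent of the span $L_j$ of those with $\rho_i>1/j$. Hence
a.s.\ no proper $L_j$ equals the span of all the vectors. As the increasing
sequence $L_j$ is eventually constant, the claim follows.
\end{proof}

The next lemma is the source of the constant $\tau$.

\begin{lm}\label{lm:key}
Let $G$ contain a diagonal element. Let $w=(w_t)$ be a finite sequence of real
numbers with the following properties.
\begin{enumerate}
\item[(i)] There are $x_t\ge0$, not all zero, with $\sum_tw_tx_t\le0$ and
$\sum_t(w_t-1)x_t^2\ge0$.
\item[(ii)] There are $u_t$ spanning $\R^r$ with $\sum_tw_tu_t=0$ and
$\sum_t(w_t-1)u_t'Cu_t\ge0$ for all $C\in\cC$.
\end{enumerate}
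Then $|w|^2\ge\tau$.
\end{lm}

\begin{proof}
Put
\[
S=\{t:w_t\ge1\},\qquad R=\sum_{w_t<0}w_t^2,\qquad
s=\Big(\sum_{0<w_t<1}w_t^2\Big)^{1/2},\qquad g(y)=\frac{y^2}{y-1}.
\]
Suppose that $C\in\cC$ annihilates every $u_t$ with $t\in S$. Then (ii) forces
$Cu_t=0$ for all $t$, which is impossible. So $\{u_t:t\in S\}$ spans an
admissible subspace. The zero subspace is not admissible, and hence $|S|\ge m$.

By (i), $\sum_{t\notin S}(1-w_t)x_t^2\le\sum_{S}(w_t-1)x_t^2$. In particular, $x$
does not vanish on $S$. Using $x_t\ge0$ and the Cauchy--Schwarz inequality,
\[
\sum_Sw_t^2x_t^2\le\Big(\sum_Sw_tx_t\Big)^2
\le\Big(\sum_{w_t<0}|w_t|x_t\Big)^2\le R\sum_{w_t<0}x_t^2
\le R\sum_S(w_t-1)x_t^2 .
\]
Thus some index in $S$, say $1$, satisfies $w_1>1$ and $R\ge g(w_1)$. The
identity $4y^3-27(y-1)=(2y-3)^2(y+3)$ shows that $y^2+g(y)\ge27/4$ for $y>1$.
Therefore
\begin{equation}\label{eq:274}
w_1^2+R\ge27/4,\qquad|w|^2\ge27/4+(|S|-1)+s^2 .
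\end{equation}
This proves the lemma unless $|S|=m\ge2$ and $s<1$, which we now assume.

Take another index in $S$, say $2$. The span of
$\{u_t:t\in S\setminus\{2\}\}$ has dimension less than $m$, so some $C\in\cC$
vanishes on it. Necessarily $Cu_2\ne0$. With $y_t=C^{1/2}u_t$, (ii) gives
\[
w_2^2|y_2|^2=\Big|\sum_{t\notin S}w_ty_t\Big|^2
\le\sum_{t\notin S}\frac{w_t^2}{1-w_t}\sum_{t\notin S}(1-w_t)|y_t|^2
\le\Big(R+\frac{s^2}{1-s}\Big)(w_2-1)|y_2|^2 .
\]
Hence $w_2>1$ and $R\ge g(w_2)-s^2/(1-s)$. Put $\Delta=2-w_2^2-s^2$. The other
$m-2$ indices in $S$ each contribute at least one to $|w|^2$, so it suffices to
show that
\begin{equation}\label{eq:goal}
w_1^2+R\ge27/4+\Delta .
\end{equation}
By \eqref{eq:274} we may assume that $\Delta>0$. Write $w_2=1+a$ and $s=1-b$
with $a,b>0$, and put $\delta=b-a$. Then $\Delta=2\delta-\delta^2-2ab$, so
$\delta>0$. With $y=\delta+\Delta/\delta$ we have $2ab=\delta(2-y)$, so
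$0<y<2$. The lower bound for $R$ becomes
\[
R\ge4+\frac1a-\frac1b-\delta=4+\frac2{2-y}-\delta .
\]
On the other hand,
\[
\delta+2\Delta=2\delta\Big(y+\frac12-\delta\Big)\le\frac12\Big(y+\frac12\Big)^2
=\frac2{2-y}-\frac34-\frac{4y^3-4y^2-y+2}{8(2-y)} .
\]
The last numerator equals both $y(2y-1)^2+2(1-y)$ and $4y^2(y-1)+(2-y)$, so it
is positive on $(0,2)$. Therefore $R\ge19/4+2\Delta$. Finally, with
$c=w_1-1>0$,
\[
2w_1^2+g(w_1)-\frac{35}4=2\Big(c-\frac5{16}\Big)^2+\frac{(5c-2)^2}{4c}+\frac7{128}>0 .
\]
Thus $w_1^2+R\ge w_1^2+g(w_1)/2+R/2\ge35/8+19/8+\Delta$, which is
\eqref{eq:goal}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:low}]
Let $\lambda_n$ be the smallest eigenvalue of $\sum_t\hat u_t\hat u_t'$. For each
unit vector $v$, the quantity $v'\Sigma_Lv$ increases with $L$ to
$\E(v'b_t)^2\,\E(e_t^2-1)^2=\infty$. By compactness of the sphere, the smallest
eigenvalue of $\Sigma_L$ tends to infinity. So \eqref{eq:trunc} gives
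$n/\lambda_n=o_P(1)$.

Let $w$ be the projection of $\one$ onto the columns of $(I-\Pi)\bD$. Since
$\Pi\one=0$, we have
\[
W_n^-=|w|^2,\qquad\sum_tw_t\hat u_t=0,\qquad\sum_t(w_t-1)\hat d_t=0 .
\]
We argue on the event $|w|^2\le c$. For $C\in\cC$, $\tr(CA)$ is a linear function
of $\pi(A)$ for symmetric $A$. Therefore, uniformly in $C$,
\begin{equation}\label{eq:almost}
\Big|\sum_t(w_t-1)\hat u_t'C\hat u_t\Big|
=\Big|\sum_t(w_t-1)\tr(C\hat h_t)\Big|\le O_P(n)\tr C
\le o_P(1)\sum_t\hat u_t'C\hat u_t .
\end{equation}
Choose $(i,i)\in G$, and let $y_t$ be the $i$th component of $\hat u_t$. Let
$x_t\ge0$ be the $i$th component of $\tilde b_t(\hat\T_n)\hat e_t^2$. By
{\bf A4}, $|x-y|^2=O_P(n)$, while $|y|^2\ge\lambda_n$. After dividing both
vectors by $|x|$, we have $|x|=1$ and $|x-y|=o_P(1)$.

Fix $\eta\in(0,1/2)$. We use $\sum_tw_ty_t=0$ and \eqref{eq:almost}, noting that
the diagonal matrix unit at $(i,i)$ belongs to $\cC$. Outside an event of
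vanishing probability, the $\hat u_t$ span $\R^r$ and
\[
\sum_tw_tx_t\le\eta^2,\qquad\sum_tw_tx_t^2\ge1-\eta^2,\qquad
\sum_tw_t\hat u_t'C\hat u_t\ge(1-\eta^2)\sum_t\hat u_t'C\hat u_t\quad(C\in\cC).
\]
Append a coordinate with $w_0=-\eta$, $x_0=\eta$ and $\hat u_0=0$. Then multiply
all the weights by $\Gamma_\eta=(1+\eta^2)/(1-\eta^2-\eta^3)$. The new weights
satisfy (i) and (ii) of Lemma \ref{lm:key}, whence
$\Gamma_\eta^2(c+\eta^2)\ge\tau$. This is false for small $\eta$, so
$P(W_n^-\le c)\to0$.
\end{proof}

We turn to the sharpness of the bounds. Call a finite list
$\mathbf u=(u_1,\dots,u_k)$ in $K$ \emph{regular} if the vectors $(z(u_i),u_i)$
span $\R^{q+r}$. Every open subset of $K$ contains a regular list, since distinct
monomials are linearly independent. Define $W^\bullet(\mathbf u)$ by
\eqref{eq:W}, with $u_i$ in place of $U_i$. Let $\Pi_{\mathbf u}$ be the
projection onto the columns of the matrix with rows $u_i'$. Call $w\in\R^k$
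\emph{feasible} if $\sum_i(w_i-1)z(u_i)=0$. The usual formula for a minimum norm
solution, together with $(I+\Pi_{\mathbf u})^{-1}=I-\Pi_{\mathbf u}/2$, gives
\begin{equation}\label{eq:var}
\begin{gathered}
W^0(\mathbf u)=\min|w|^2,\qquad
W^+(\mathbf u)=\min\big(|w|^2-\tfrac12|\Pi_{\mathbf u}w|^2\big),\\
W^-(\mathbf u)=\min\Big\{|w|^2:\sum_iw_iu_i=0\Big\},
\end{gathered}
\end{equation}
where all the minima are over feasible $w$.

\begin{lm}\label{lm:supp}
$\essinf W^\bullet$ is the infimum of $W^\bullet(\mathbf u)$ over regular lists.
\end{lm}

\begin{proof}
By Step 4 above, $(U_1,\dots,U_k)$ is a.s.\ regular for large $k$, and its value
tends to $W^\bullet$. This gives one inequality. Conversely, take a regular list,
without zero vectors, and $\eta>0$. For small $\ep$, each set
$\{(\rho,b):\rho>\ep,\ |\rho b-u_i|<\eta\}$ has positive intensity. By
\eqref{eq:small}, we may also assume that $\sum_{\rho_i\le\ep}|U_i|^2<\eta$ with
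positive probability. Independently of this event, there is positive probability
that exactly $k$ points have $\rho_i>\ep$, and that they can be matched with
$u_1,\dots,u_k$ within distance $\eta$. On the intersection, $(M,H,Q)$ is within
$O(\eta)$ of its value for $\mathbf u$. Since \eqref{eq:W} is continuous there,
the other inequality follows.
\end{proof}

Fix a nonempty open cone $K_0\subset K$. Its vectors have positive coordinates.
Let $\cP$ be the convex cone of finite sums of matrices $yy'$ with $y\in K_0$.
We need two facts about $\cP$.
\begin{enumerate}
\item[(F1)] If $y\in K_0$ and $A$ is positive semidefinite and small enough, then
$yy'+A\in\cP$. Indeed, write $A=\sum_{j=1}^rf_jf_j'$. Then $yy'+A$ is the average
of the $2r$ matrices $(y\pm\sqrt rf_j)(y\pm\sqrt rf_j)'$.
\item[(F2)] A positive definite $D\in\cP$ is an interior point of $\cP$. Indeed,
$ADA'\in\cP$ for all $A$ near the identity, and these matrices cover a
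neighborhood of $D$.
\end{enumerate}

\begin{lm}\label{lm:design}
Let $v_1,\dots,v_k\in K_0$ and $w\in\R^k$. Suppose that $D\in\cP$ is positive
definite and that $\pi(D)=\sum_i(w_i-1)z(v_i)$. Put $v=\sum_iw_iv_i$ and
$F=\sum_iv_iv_i'$. Then $\essinf W^0\le|w|^2$ and
\[
\essinf W^+\le|w|^2-\tfrac12v'(F+D)^{-1}v,\qquad
\essinf W^-\le|w|^2+v'D^{-1}v .
\]
\end{lm}

\begin{proof}
Take a regular list $(x_l)$ in $K_0$. By (F2), after scaling it down,
$D_*=D-\sum_lx_lx_l'$ is positive definite and equals $\sum_jy_jy_j'$ with
$y_j\in K_0$. Form the regular list consisting of the $v_i$, the $x_l$, and $L$
copies of each $y_j/\sqrt L$. The weights $w_i$ on $v_i$ and zero elsewhere are
feasible. This proves the first two bounds, by \eqref{eq:var} and Lemma
\ref{lm:supp}.

For the third, give each copy of $y_j/\sqrt L$ the weight
$-y_j'D_*^{-1}v/\sqrt L$. The weighted sum of the list is then zero, and the
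squared norm of the weights is $|w|^2+v'D_*^{-1}v$. The feasibility equation
holds with an error $O(L^{-1/2})$. Since $(x_l)$ is regular, weights of order
$L^{-1/2}$ on the $x_l$ remove this error and keep the weighted sum zero. Let
$L\to\infty$, and then let the scale of $(x_l)$ tend to zero.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:end}]
\emph{Lower bounds.} Let $w$ be feasible for a regular list. The $z(u_i)$ are
nonnegative and not all zero, so $w_i\ge1$ for some $i$ with $u_i\neq0$. As at
the start of the proof of Lemma \ref{lm:key}, the $u_i$ with $w_i\ge1$ span an
admissible subspace. Hence $|w|^2\ge m$. By \eqref{eq:var} and Lemma
\ref{lm:supp}, $W^0\ge m$ and $W^+\ge m/2$ a.s. If $G$ has a diagonal element,
Theorems \ref{thm:lim} and \ref{thm:low} give $W^-\ge\tau$ a.s.

\emph{Upper bounds.} The set $\{C\in\cC:\tr C=1\}$ is compact, so admissibility
is an open condition on $m$-dimensional subspaces. Hence some admissible subspace
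of dimension $m$ contains a vector with no zero coordinate. Invertible diagonal
matrices preserve admissibility. We may thus choose an admissible subspace $L$ of
dimension $m$ that contains a given $a\in K_0$.

Choose small vectors $f_1,\dots,f_m$ that span $L\cap a^\perp$ and sum to zero.
Then the $v_i=a+f_i$ lie in $K_0$, span $L$ and sum to $ma$. Put
$F=\sum_iv_iv_i'$. We claim that $\pi(D_1)=\pi(F)$ for some positive definite
$D_1$; this is the familiar duality for positive definite completions. If not, a
hyperplane separates the affine space $\{A:\pi(A)=\pi(F)\}$ from the open cone of
positive definite matrices. Its normal is a matrix $C\in\cC$ with
$\tr(CF)\le0$. Then $C$ vanishes on $L$, a contradiction. For small $\eta>0$,
(F1) shows that
\[
D_\eta=(1-\eta)F+\eta D_1
\]
belongs to $\cP$. It is positive definite and satisfies $\pi(D_\eta)=\pi(F)$. We
now apply Lemma \ref{lm:design} three times.

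First, take the $v_i$ with weights $1+\delta$, and $D=\delta D_\eta$. As
$\delta\downarrow0$, we have $|w|^2\to m$ and
\[
v'(F+D)^{-1}v\ge\frac{(a'v)^2}{a'(F+D)a}\longrightarrow m .
\]
Thus $\essinf W^0\le m$ and $\essinf W^+\le m/2$.

Second, let $m=1$, so that $F=aa'$. Take the vector $a$ with weight $3/2$, and
$D=D_\eta/2$. Since $D-(1-\eta)aa'/2$ is positive semidefinite,
$a'D^{-1}a\le2/(1-\eta)$. Letting $\eta\downarrow0$ gives
$\essinf W^-\le9/4+9/2=27/4$.

Third, let $m\ge2$. Take the vector $a$ with weight $3/2$ and the vectors
$\delta v_i$ with weights $1+\delta$, and put $D=aa'/2+\delta^3D_\eta$. Then
$v=\{3/2+m\delta(1+\delta)\}a$ and $a'D^{-1}a\le2$. Letting $\delta\downarrow0$
gives $\essinf W^-\le9/4+m+9/2=\tau$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor}]
If $C_\alpha>\essinf W^\bullet$, Theorem \ref{thm:lim} gives
$\liminf_nP(W_n^\bullet\le C_\alpha)\ge P(W^\bullet<C_\alpha)>0$. Since $m\le q$,
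parts (a) and (b) follow from Theorems \ref{thm:end} and \ref{thm:low} and
Proposition \ref{prop:fin}.

For (c), recall that $q\ge m(m+1)/2$. The 5\% critical values for $q=1,2,3,4,6$
are $3.84$, $5.99$, $7.81$, $9.49$ and $12.59$. If $m=1$, then $C_\alpha<6.75$
exactly when $q\le2$. If $m=2$, then $C_\alpha<8.75$ exactly when $q=3$, which
forces the stated form of $G$. If $m\in\{3,4\}$, then $q\ge6$ and
$C_\alpha>10.75$. If $m\ge5$, then $C_\alpha>q\ge m+10$. The remaining claims
follow because the 1\% critical values for $q=1,2$ are $6.63$ and $9.21$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:pow}]
By Remark \ref{rm:pd}, $W^+\le W^0\le P_1^{-2}$. Put $x=c^{-1/2}\in[1/2,1)$.
Let $Y$ be the sum of the points of a Poisson process whose intensity has tail
$y^{-\gamma}$. Then $\E e^{-\lambda Y}=\exp\{-\Gamma(1-\gamma)\lambda^\gamma\}$,
and hence $\E Y^{-\gamma}=1/\{\Gamma(1+\gamma)\Gamma(1-\gamma)\}$. At most one
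point exceeds $x/(1-x)$ times the sum of the others. The Mecke formula gives
\[
P(P_1>x)=\E\Big(\frac{xY}{1-x}\Big)^{-\gamma}
=\frac{\sin\pi\gamma}{\pi\gamma}(\sqrt c-1)^\gamma .
\]
On this event $W^+\le W^0<c$, and Theorem \ref{thm:lim} completes the proof.
\end{proof}

\subsection{Proofs for Subsection \ref{sec:tma}}

\begin{proof}[\bf Proof of Theorem \ref{thm:tma}]
The stationary residual is
\[
\varepsilon_t(\psi)=\sum_{j\ge0}(-1)^j\prod_{i=1}^j(\phi+\xi I_{t-i})\,X_{t-j},
\]
and $\varepsilon_t(\psi_0)=\sigma_0e_t$. The residual $\tilde\varepsilon_t$ is
the same series restricted to $j<t$. Fix $\varrho\in(c_1,1)$. Uniformly on
$\Theta$, both series and their derivatives up to order three are bounded by a
multiple of $Y_t=\sum_{j\ge0}\varrho^j|X_{t-j}|$. Their differences are bounded
by a multiple of $\varrho^tY_0$. Moreover $\E Y_t^2<\infty$, because
$|X_t|\lesssim|e_t|+|e_{t-1}|$.

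Both values of $I_t$ have positive probability, and $e_t\neq0$ a.s. So
$(\lambda_1+\lambda_2I_{t-1})e_{t-1}=0$ a.s.\ only if $\lambda=0$. By the
recursion for $\varepsilon_t$, this shows that
$\varepsilon_t(\psi)=\varepsilon_t(\psi_0)$ a.s.\ only if $\psi=\psi_0$. By its
derivative, it shows that $\E a_ta_t'$ is nonsingular. Since
\[
\E\varepsilon_t^2(\psi)=\sigma_0^2+\E\{\varepsilon_t(\psi)-\varepsilon_t(\psi_0)\}^2,
\]
the uniform ergodic theorem gives consistency. Thus {\bf A1}--{\bf A3} hold with
$\zeta_t=1+Y_t^2$. Conditions {\bf A4} and {\bf A6} hold because
$\tilde b_t=1/(2\sigma^2)$.

For {\bf A5}, note that $\hat\psi_n$ is the least squares estimator, and that
$\hat g_t$ is a common multiple of
$(\tilde\varepsilon_t\pa_\psi\tilde\varepsilon_t)(\hat\psi_n)$. The stationary
value of this vector at $\psi_0$ is $-\sigma_0^2a_te_t$, a square integrable
martingale difference. The proof of Lemma \ref{lm:basic}, applied to the least
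squares criterion with $k_n=\sqrt n$, gives
\[
\sum_t|(\tilde\varepsilon_t\pa_\psi\tilde\varepsilon_t)(\hat\psi_n)
+\sigma_0^2a_te_t|^2=o_P(n).
\]
Now {\bf A5} follows from $\max_t|a_te_t|^2=o(n)$ and
$n^{-1}\sum_ta_ta_t'e_t^2\to\E a_ta_t'$ a.s.
\end{proof}

\subsection{Proofs for Subsection \ref{sec:garch}}

\begin{proof}[\bf Proof of Theorem \ref{thm:garch}]
We use two published facts, neither of which needs a fourth moment. Under the
assumptions of Subsection \ref{sec:garch}, the QMLE is strongly consistent
\citep[Theorem 2.1]{fz}. Also, $\E|X_t|^{8s}<\infty$ for some $s\in(0,1)$
\citep[Lemma 2.3]{bhk}. The moment bounds below follow the method of these
papers.

Write $\sigma_t^2(\T)=c_0+\sum_{j\ge1}c_jX_{t-j}^2$, where
$c_0=\omega/\mathcal B(1)$ and $\sum_{j\ge1}c_jx^j=\mathcal A(x)/\mathcal B(x)$.
For $j\ge1$, $c_j$ is a polynomial in the $\alpha_i$ and $\beta_i$ of degree at
most $j$, with nonnegative coefficients. Near $\T_0$ the parameters are bounded
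away from zero, and $c_j\lesssim\varrho^j$ for some $\varrho<1$. Hence, for any
$\delta>0$ and a small enough ball $N$,
\[
\|\pa^kc_j(\T)\|\lesssim j^3c_j(\T)\quad(k\le3),\qquad
c_j(\T_0)\le(1+\delta)^jc_j(\T)\qquad(\T\in N).
\]
The inequality $x/(1+x)\le x^s$ gives
$c_jX_{t-j}^2/\sigma_t^2(\T)\lesssim\varrho^{js}|X_{t-j}|^{2s}$. Therefore
\[
Y_t:=1+\sup_{\T\in N}\frac{\sigma_t^2(\T_0)+\sum_{k=1}^3\|\pa^k\sigma_t^2(\T)\|}
{\sigma_t^2(\T)}\lesssim1+\sum_{j\ge1}j^3(1+\delta)^j\varrho^{js}|X_{t-j}|^{2s}.
\]
If $(1+\delta)\varrho^s<1$, Minkowski's inequality yields $\E Y_t^4<\infty$.

For large $t$, the difference $\tilde\sigma_t^2-\sigma_t^2$ solves the
homogeneous recursion associated with $\mathcal B$. It and its first three
derivatives therefore decay geometrically, uniformly on $N$, with a finite random
constant. Since $\tilde\sigma_t^2\ge\omega$, the ratios defining $Y_t$ stay
bounded by a finite random multiple of $Y_t$ when $\sigma_t^2(\T)$ is replaced by
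$\tilde\sigma_t^2(\T)$. Each derivative of $\tilde l_t$ of order at most three is
a sum of products of at most three such ratios, multiplied by affine functions of
$X_t^2/\tilde\sigma_t^2$. This gives the bounds in {\bf A2}--{\bf A4} with
$\zeta_t=(1+e_t^2)Y_t^4$. The limit in {\bf A3} follows from the ergodic theorem.
The components of $\tilde b_t$ and $b_t$ are nonnegative, because
$\tilde\sigma_t^2$ and $\sigma_t^2$ are nondecreasing in each parameter.

It remains to prove {\bf A6}, which also implies that $\E b_tb_t'$ is
nonsingular. The vectors $\pa_\T c_j(\T_0)$, $j\ge1$, span the hyperplane of
vectors with zero $\omega$-coordinate. To see this, let $\lambda$ be a vector in
this hyperplane that is orthogonal to all of them. Denoting derivatives in the
direction $\lambda$ by dots, we get
$\dot{\mathcal A}\mathcal B=\mathcal A\dot{\mathcal B}$. Hence $\mathcal B$
divides $\dot{\mathcal B}$. But $\deg\dot{\mathcal B}\le\deg\mathcal B$ and
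$\dot{\mathcal B}(0)=0\neq\mathcal B(0)$. So
$\dot{\mathcal B}=\dot{\mathcal A}=0$ and $\lambda=0$.

Choose $k$ such that the first $k$ of these vectors span the hyperplane. Given
$\cF_{t-k-1}$, the vector $(X_{t-1}^2,\dots,X_{t-k}^2)$ has a positive density on
$(0,\infty)^k$. So the support of $\pa_\T\sigma_t^2(\T_0)$ contains a relatively
open part of the affine hyperplane with $\omega$-coordinate $1/\mathcal B(1)$.
As $b_t$ is a positive multiple of $\pa_\T\sigma_t^2(\T_0)$, the cone $K$ has
nonempty interior.
\end{proof}

\subsection{Proofs for Subsection \ref{sec:dar}}

\begin{proof}[\bf Proof of Theorem \ref{thm:dar}]
No initial values are needed here, and we write $l_t=\tilde l_t$. On $\Theta$,
the ratios $1/\sigma_t^2(\T)$, $X_{t-1}^2/\sigma_t^2(\T)$ and
$\sigma_t^2(\T_0)/\sigma_t^2(\T)$ are bounded, and the last one is bounded away
from zero. It follows that $|l_t(\T)-l_t(\T_0)|$, $|\pa_\phi l_t(\T)|^2$ and all
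derivatives of $l_t$ of order at most three are bounded by a multiple of
$\zeta_t=1+e_t^2$. With $r_t=\sigma_t^2(\T_0)/\sigma_t^2(\T)$,
\[
2\E\{l_t(\T_0)-l_t(\T)\}=\E\{r_t-1-\log r_t\}
+(\phi-\phi_0)^2\,\E\{X_{t-1}^2/\sigma_t^2(\T)\}.
\]
This is positive for $\T\ne\T_0$, because $X_{t-1}$ has full support. The uniform
ergodic theorem gives consistency. It also gives
$n^{-1}\sum_t\hat g_t^2\to\E a_t^2>0$, while $\max_t\hat g_t^2=o_P(n)$. Since
$b_t$ is a positive multiple of $(1,X_{t-1}^2)'$, we have $K=[0,\infty)^2$. Thus
{\bf A1}--{\bf A6} hold.

Let $G=\{(\omega,\alpha)\}$, and take $K_0=(0,\infty)^2$. Apply Lemma
\ref{lm:design} with $v_1=(1,1)'$, $w_1=1+2\ep$ and
\[
D=\ep^{-1}(y_1y_1'+y_2y_2'),\qquad y_1=(1,\ep^2)',\quad y_2=(\ep^2,1)' .
\]
Then $\pi(D)=2\ep$ and $D^{-1}=O(\ep)$. Letting $\ep\downarrow0$ gives
$\essinf W^-\le1$. The reverse inequality follows from $W^-\ge W^0\ge1$.
\end{proof}

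\end{document}
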